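# Lossless non-negative submodular probing via submodular minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a probing problem some unknown subset of the elements is active. We may test the elements one at a time, but an element that passes its test stays in our solution for good. If the objective is submodular and not monotone, this commitment is an obstacle even in the absence of constraints: what we take now may spoil elements that we discover later.

Adamczyk (2015) showed that non-negative submodular functions can be maximized in this model up to a constant factor. For independent activations with known probabilities and no constraints his factor is $1/e$, whereas the deterministic problem has approximation threshold $1/2$. We ask whether probing has to lose anything.

It does not. We give a polynomial-time strategy that, for every active set, collects in expectation half of the value of its best subset. The strategy needs no probabilities and no independence, and the factor is optimal. It runs the double greedy algorithm in an order sampled from the dual certificate for *minimizing* the objective. If the marginal probabilities are known, sorting by them is enough. The choice of order is essential. In a prescribed order no efficient strategy beats $8/17$ for independent elements, and no strategy at all beats $1/4$ for correlated ones.

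## 1 Introduction

Approximation algorithms for adaptive stochastic problems have been studied intensively since the work of Dean, Goemans and Vondrák [10]. Gupta and Nagarajan [15] collected a number of these problems in the stochastic probing model, and Adamczyk, Sviridenko and Ward [2] extended it to monotone submodular objectives. Adamczyk [1] removed the assumption of monotonicity. He finds a fractional point by the measured continuous greedy algorithm, and rounds it by a stochastic contention resolution scheme (stoch-CR scheme). Further rounding procedures for probing appear in [13, 3].

For linear and monotone objectives all the difficulty lies in the constraints, since without them one probes everything. With the objectives of [1] the unconstrained problem is no longer trivial, and it isolates the cost of commitment. This suggests a question that does not seem to have been considered.

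> *Is unconstrained non-negative submodular maximization harder to approximate when the elements have to be probed?*

We first recall the notions involved.

#### The probing model

The ground set $E$ has $n\ge1$ elements, and a hidden set $A\subseteq E$ consists of the *active* ones. A *probe* of $e$ reveals whether $e\in A$, and if so, adds $e$ irrevocably to the solution $S$. A strategy probes adaptively and wants to maximize $\mathbb E[f(S)]$. It can query the value of $f$ on any subset of $E$. Except in Corollary 3, it faces no constraints.

In [1] each $e$ is active independently with a known probability $p_e$. We also allow $A$ to have an arbitrary distribution, or to be an arbitrary fixed set. In all cases $A$ is independent of the coins of the strategy.

The usual benchmark is the value $\mathbb E[f(OPT)]$ of the best adaptive strategy, with no limit on its computation. Our positive results use the stronger benchmark
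$$\operatorname{opt}(A)=\max_{T\subseteq A}f(T).$$
Every strategy returns a subset of $A$, so $\mathbb E[f(OPT)]\le\mathbb E[\operatorname{opt}(A)]$.

A strategy *follows* an order of $E$ if it visits the elements in this order and either probes or permanently skips each of them. A non-adaptive strategy, which fixes its set of probes in advance, can follow any order.

#### Submodular optimization

We write $T+e$ for $T\cup\{e\}$, $T-e$ for $T\setminus\{e\}$, and $w(T)=\sum_{e\in T}w(e)$. The bracket $[\,\cdot\,]$ is the indicator of a condition. A function $f:2^E\to\mathbb R$ is *submodular* if $f(T+e)-f(T)$ is non-increasing in $T\subseteq E-e$, for every $e$. Its multilinear extension $F(x)$ is the expected value of $f$ on a set containing each $e$ independently with probability $x_e$.

Let $f$ be non-negative and submodular. Feige, Mirrokni and Vondrák [12] proved that a uniformly random set gives a $1/4$-approximation of $\max f$. They also proved that for every fixed $\varepsilon>0$ a $(1/2+\varepsilon)$-approximation needs exponentially many value queries. The *double greedy* algorithm of Buchbinder, Feldman, Naor and Schwartz [5] attains $1/2$.

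In the approach of [1], even unconstrained probing becomes a constrained problem, namely maximization of $F$ over the box $0\le x\le p$. Theorem 2 of [1] then gives the factor $1/e-o(1)$. Optimization over down-closed polytopes has advanced considerably since. Aggarwal and Du [4] reached $2\sqrt3-3\approx0.464$, and Chen, Gao, Lin, Sun and Zhang [9] identified the exact threshold, which is below $0.4705$. These constants are the natural replacements for $1/e$, and they stay bounded away from $1/2$.

The factor $1/e$ is also known for non-monotone adaptive maximization under a cardinality constraint [14], and for online unconstrained maximization when accepted elements may be discarded [6]. Submodular prophet inequalities [18, 7] compare with the omniscient optimum, as we do, but for independent elements in a prescribed order.

#### Pruning

A non-monotone objective can increase when elements are removed. Chekuri, Vondrák and Zenklusen [8] therefore *prune* a rounded set, by scanning it and dropping the elements of negative marginal value. Gupta, Nagarajan and Singla [16] let a probing strategy keep the best subset of what it has found. In the model of [1] nothing can be dropped, and it is shown there that the pruning of [8] can be performed during the probing.

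That rule may be very far from the best pruning. For $h\in E$ and large $M$ consider
$$f(T)=[h\in T]+M\,|T-h|\,[h\notin T].\tag{1}$$
This is a linear function plus a directed cut function, so it is submodular. If all elements are active and $h$ is scanned first, the rule keeps $h$ and gets $1$ instead of $M(n-1)$.

Double greedy avoids this mistake by looking at the elements still to come. In a probing problem, however, those elements may not exist. If $A=\{h\}$, double greedy gives up $h$ with probability at least $1-1/M$, unless $h$ happens to be last. In a uniformly random order it collects at most $1/n+1/M$, while $\operatorname{opt}(A)=1$.

### 1.1 Overview of the contributions

We show that a suitable order repairs double greedy completely, and that without control of the order the factor $1/2$ cannot be reached.

#### 1.1.1 Probing without loss

**Theorem 1.** *There is a randomized probing strategy which runs in strongly polynomial time, is given only a value oracle for a non-negative submodular function $f$, and for every active set $A\subseteq E$ satisfies*
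$$\mathbb E[f(S)]\ge\tfrac12\operatorname{opt}(A).$$
*It follows an order drawn before the first probe, from a distribution on at most $n$ orders that depends only on $f$.*

The guarantee holds for every $A$, hence also for every distribution of $A$, known or not. The factor is optimal among strategies making subexponentially many queries, even in the model of [1] and against $\mathbb E[f(OPT)]$. Indeed, for $p\equiv1$ the problem is the deterministic one, and the bound of [12] applies. Thus probing has the same approximation threshold as deterministic maximization.

Theorem 1 uses one submodular minimization. A little information about $A$ makes this unnecessary.

**Theorem 2.** *Let $f$ be non-negative and submodular, let $A$ be a random set with arbitrary correlations, and put $p_e=\mathbb P[e\in A]$. Given the elements sorted by non-decreasing $p_e$, a strategy with $2n+2$ value queries achieves $\mathbb E[f(S)]\ge\frac12\mathbb E[\operatorname{opt}(A)]$.*

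With the simulated probes of [1], this also gives a pruning rule for constrained problems. There, the set of probed elements and the solution must belong to given down-closed families, the outer and the inner constraints.

**Corollary 3.** *Consider a probing problem with known independent probabilities, down-closed inner and outer constraints, and a non-negative submodular $f$. Let $\pi$ be a feasible strategy with output $S_\pi$. Suppose $\pi$ follows an order along which $\mathbb P[e\in S_\pi]$ is non-decreasing. Then one run of $\pi$ and $2n+2$ further value queries give a feasible strategy with $\mathbb E[f(S)]\ge\frac12\mathbb E[\operatorname{opt}(S_\pi)]$.*

For example, suppose that a stoch-CR scheme can follow any order and is *strict*, that is, it selects each $e$ with probability exactly $c\,p_ex_e$. Sorting by $p_ex_e$ then meets the hypothesis. We do not claim that this improves the worst-case constants for constrained problems.

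#### 1.1.2 Probing in a prescribed order

**Theorem 4.** *Let $\varepsilon>0$.*

*(a) There is $\gamma>0$ such that for all large even $n$ there are independent activation probabilities and an order with the following property. Every strategy that follows this order and makes at most $e^{\gamma n}$ value queries has $\mathbb E[f(S)]\le(\frac8{17}+\varepsilon)\,\mathbb E[f(OPT)]$ for some non-negative submodular $f$.*

*(b) There are a directed cut function $f$, a distribution of $A$ and an order such that every strategy following this order has $\mathbb E[f(S)]\le(\frac14+\varepsilon)\,\mathbb E[f(OPT)]$. This holds even if the strategy knows the distribution and has unlimited computation.*

Probing each $e$ independently with probability $x_e$ is a non-adaptive strategy of value $F(p\cdot x)$, where the product is coordinatewise. By part (a), no efficient algorithm can guarantee $F(p\cdot x)\ge(\frac8{17}+\varepsilon)\mathbb E[f(OPT)]$. So no better continuous optimizer can bring the bound of [1] up to $1/2$. Part (b) is tight, because probing a uniformly random set gives $\frac14\operatorname{opt}(A)$ by [12].

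**Origin of the ideas.** The selection rule and its one-step inequality (Lemma 5) come from [5]. The certificate for submodular minimization is due to Edmonds [11], and we compute it by Schrijver's algorithm [19]. Sorted chains and greedy linear lower bounds also appear in the analysis of [4], for deterministic instances. The new steps are Lemma 6, which charges all inactive elements to one linear function of $A$, and the use of the certificate as a distribution over probing orders.

In Theorem 4(a) the hiding technique is that of [12]. The terms of our function correspond to the test functions in [4, Theorem 3.4], and $8/17$ is already known as a hardness bound under a matroid constraint (see the account in [9]). Here a rarely active element plays the part of the constraint. Part (b) is in the spirit of the online lower bounds of [6], but our function is known in advance.

**What remains open.** We do not know whether a strategy with unlimited computation can guarantee a fraction of $\operatorname{opt}(A)$ bounded away from $1/2$. We also do not know whether some other selection rule attains $1/2$ in a uniformly random order.

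## 2 Probing via double greedy

In this section $f$ is any submodular function, and the order $\sigma=(e_1,\dots,e_n)$ is fixed. Let $U^t=\{e_{t+1},\dots,e_n\}$ be the set of elements not visited in the first $t$ steps. Define
$$w^\sigma(e_t)=f(U^t+e_t)-f(U^t),\qquad \ell^\sigma(T)=f(\emptyset)+w^\sigma(T).$$
So $w^\sigma(e)$ is the marginal value of $e$ with respect to the elements that come *after* it. The sum telescopes to
$$w^\sigma(E)=f(E)-f(\emptyset).\tag{2}$$

#### Random selection procedure

The strategy keeps the set $X$ of elements taken, and the set $Y$ of elements taken or not yet visited. It treats a failed probe as a rejection.

> **Algorithm 1.** Double greedy probing in the order $\sigma$
>
> 1. $X\leftarrow\emptyset$, $Y\leftarrow E$.
> 2. For $e=e_1,\dots,e_n$:
>    - Let $a=f(X+e)-f(X)$ and $b=f(Y-e)-f(Y)$.
>    - If $b\le0$, let $\theta=1$. Otherwise let $\theta=a^+/(a^++b)$, where $a^+=\max(a,0)$.
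>    - With probability $\theta$, probe $e$.
>    - If $e$ was probed and is active, $X\leftarrow X+e$. Otherwise $Y\leftarrow Y-e$.
> 3. Return $S=X$.

The algorithm queries $f(\emptyset)$, $f(E)$, and two more values in each step. Superscripts denote the state after step $t$, so $Y^t=X^t\cup U^t$.

The next lemma is the key inequality of [5]. Its proof is in Appendix A.

**Lemma 5.** *Let $X\subseteq Z\subseteq Y$ and $e\in Y\setminus X$, and let $a,b,\theta$ be as in Algorithm 1. Then*
$$\theta\big(a+2f(Z+e)\big)+(1-\theta)\big(b+2f(Z-e)\big)\ge2f(Z).$$

#### Analysis

The analysis in [5] shows that $f(X)+f(Y)+2f(Z)$ grows in expectation, where $Z$ is the optimum altered to agree with the decisions made so far. This fails for probing, since removing an inactive element from $Y$ can decrease $f(Y)$ by an amount unrelated to $\operatorname{opt}(A)$. However, the decrease has a bound that depends only on the order, and not on the run. We subtract these bounds from the potential in advance.

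**Lemma 6.** *For every order $\sigma$, every active set $A$ and every $O\subseteq A$, the output of Algorithm 1 satisfies*
$$4\,\mathbb E[f(S)]\ge2f(O)+f(\emptyset)+\ell^\sigma(A).$$

*Proof.* Let $Z^t=X^t\cup(O\cap U^t)$, so that $X^t\subseteq Z^t\subseteq Y^t$. Define
$$\Phi^t=f(X^t)+f(Y^t)+2f(Z^t)-w^\sigma(U^t\setminus A).$$
We claim that $(\Phi^t)_{t=0}^n$ is a submartingale. Condition on the first $t-1$ steps. Write $e=e_t$, and let $X,Y,Z$ be the sets before step $t$.

*Case 1: $e\in A$.* The last term of $\Phi$ does not change. With probability $\theta$ we take $e$. Then $f(X)$ changes by $a$, the set $Y$ stays the same, and $Z$ becomes $Z+e$. With probability $1-\theta$ we skip $e$. Then $X$ stays the same, $f(Y)$ changes by $b$, and $Z$ becomes $Z-e$. By Lemma 5 the expected change of $\Phi$ is non-negative.

*Case 2: $e\notin A$.* Whether we probe $e$ or not, it leaves $Y$ and the set $X$ stays the same. The set $Z$ stays the same too, because $e\notin O$. The element $e$ also leaves the sum in the last term, so
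$$\Phi^t-\Phi^{t-1}=b+w^\sigma(e).$$
Since $Y-e=X\cup U^t$ contains $U^t$, submodularity gives
$$-b=f(Y)-f(Y-e)\le f(U^t+e)-f(U^t)=w^\sigma(e).$$
Hence the change is non-negative, and the claim follows.

At the end $X^n=Y^n=Z^n=S$ and $U^n=\emptyset$, so $\Phi^n=4f(S)$. At the start, by (2),
$$\Phi^0=f(\emptyset)+f(E)+2f(O)-w^\sigma(E\setminus A)=f(\emptyset)+2f(O)+\ell^\sigma(A).$$
The lemma is the inequality $\mathbb E[\Phi^n]\ge\Phi^0$. $\square$

For $A=E$ we have $\ell^\sigma(A)=f(E)$, and we recover the bound of [5]. For other sets $\ell^\sigma(A)$ can be very negative, as happens in example (1).

## 3 Choosing the order

From now on $f$ is non-negative. Taking $O$ to be a best subset of $A$ in Lemma 6 gives
$$\mathbb E[f(S)\mid A,\sigma]\ge\tfrac12\operatorname{opt}(A)+\tfrac14\,\ell^\sigma(A).\tag{3}$$
It remains to make the last term non-negative on average.

#### Known marginal probabilities

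The function $\ell^\sigma$ is affine in the indicator vector of $A$, so its expectation does not depend on the correlations.

*Proof of Theorem 2.* Let $q_t=p_{e_t}$, where $q_1\le\dots\le q_n$, and put $q_0=0$ and $q_{n+1}=1$. Summation by parts gives
$$\mathbb E[\ell^\sigma(A)]=f(\emptyset)+\sum_{t=1}^nq_t\big(f(U^{t-1})-f(U^t)\big)=\sum_{t=0}^n(q_{t+1}-q_t)\,f(U^t)\ge0.$$
Now average (3) over $A$. $\square$

The last sum is the Lovász extension [17] of $f$ at $p$. By the minimax theorem, Theorem 2 already implies that one randomized strategy works for all $A$ at once. To find such a strategy efficiently we use submodular minimization.

#### Unknown active set

The vector $w^\sigma$ is the greedy vertex of the base polytope of $f-f(\emptyset)$ that belongs to the reverse of $\sigma$. Edmonds' min–max theorem certifies the minimum of $f$ by a convex combination of such vertices. Schrijver's algorithm maintains a combination of this kind, together with its orders, and ends with an optimal one. We use these results in the following form.

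**Theorem 7 (Edmonds [11], Schrijver [19]).** *Given a value oracle for a submodular function $f$, one can compute in strongly polynomial time orders $\sigma_1,\dots,\sigma_k$ with $k\le n$, and weights $\lambda_i\ge0$ of sum $1$, such that the vector $x=\sum_i\lambda_iw^{\sigma_i}$ satisfies*
$$\sum_{e\in E}\min\{x(e),0\}=\min_{T\subseteq E}f(T)-f(\emptyset).$$

> **Algorithm 2.** Probing without probabilities
>
> 1. Compute the orders $\sigma_i$ and weights $\lambda_i$ of Theorem 7.
> 2. Choose $\sigma=\sigma_i$ with probability $\lambda_i$.
> 3. Run Algorithm 1 in the order $\sigma$.

*Proof of Theorem 1.* For every fixed $A$,
$$\mathbb E_\sigma[\ell^\sigma(A)]=f(\emptyset)+x(A)\ge f(\emptyset)+\sum_{e\in E}\min\{x(e),0\}=\min_{T\subseteq E}f(T)\ge0.$$
Now average (3) over $\sigma$. $\square$

If $f(\emptyset)=0$, the minimum of $f$ is known beforehand. What the strategy needs is the certificate that $f$ is non-negative, and in two cases this is easy to write down.

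- For the cut function of an acyclic digraph, a topological order with the sources first has $w^\sigma=0$.
- If $f(T)=f(E\setminus T)$ for all $T$, then reversing $\sigma$ changes the sign of $w^\sigma$. So for symmetric functions a uniformly random order works.

#### Pruning a constrained strategy

*Proof of Corollary 3.* We run $\pi$ and Algorithm 1 side by side, in the order that $\pi$ follows. Represent the coins of Algorithm 1 by independent uniform variables $\xi_e\in[0,1)$, so that it wants to probe $e$ when $\xi_e<\theta$. At an element $e$ we act as follows.

- If both want to probe $e$, we probe it and report the outcome to both.
- If only $\pi$ wants to probe $e$, we do not probe it. We report success to $\pi$ with probability $p_e$, using a fresh coin. This is the simulated probe of [1].
- If $\pi$ skips $e$, we do not probe it, and Algorithm 1 treats $e$ as inactive.

Let $B$ be the set of elements for which $\pi$ was told of a success. Conditionally on all of $\xi$ and on the past, each report to $\pi$ is a success with probability $p_e$. Hence $B$ is distributed as $S_\pi$ and is independent of $\xi$.

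An element enters $S$ exactly when Algorithm 1 wants to probe it and it belongs to $B$. So $S$ is the output of Algorithm 1 for the active set $B$. The marginals of $B$ are non-decreasing along the order, and the proof of Theorem 2 gives $\mathbb E[f(S)]\ge\frac12\mathbb E[\operatorname{opt}(B)]$.

Our real probes are among those requested by $\pi$, and $S\subseteq B$. Both constraints are down-closed, so the strategy is feasible. $\square$

## 4 Hardness for a prescribed order

In this section we prove Theorem 4.

#### Independent elements

Fix $\delta\in(0,1/2)$ and let $n=2m+2$. The ground set consists of $m$ pairs and two more elements $h,r$. The element $r$ is active with probability $\delta$ and comes last in the order. All other elements are always active.

Independently for each pair, put a uniformly random one of its elements into $C$ and the other into $D$. For $T\subseteq E$ write
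$$u=\frac{|T\cap C|}m,\qquad v=\frac{|T\cap D|}m,\qquad s=\frac{u+v}2,\qquad \psi=s^2-\tfrac14\big((|u-v|-\delta)^+\big)^2.$$
Define
$$f(T)=12(s-\psi)+6\,[h\in T]\,(1-\psi)+\frac5\delta\,[r\in T]\,[h\notin T].$$
Let $f_0$ be the same function with $s^2$ in place of $\psi$. It does not depend on $(C,D)$, and $f(T)=f_0(T)$ whenever $|u-v|\le\delta$. The following lemma is proved in Appendix A.

**Lemma 8.** *The functions $f$ and $f_0$ are submodular and take values in $[0,\,18+5/\delta]$.*

**The optimal strategy.** A strategy that knows $C$ can probe $r$ first. It stops if $r$ is active, and otherwise takes $C+h$. At $C+h$ we have $s=1/2$ and $\psi=\frac14(1-(1-\delta)^2)\le\delta/2$, so $f(C+h)\ge12-9\delta$. Therefore, for every $(C,D)$,
$$\mathbb E[f(OPT)]\ge\delta\cdot\frac5\delta+(1-\delta)(12-9\delta)\ge17-21\delta.\tag{4}$$

**Strategies that follow the order.** First run such a strategy on $f_0$. Let $T$ be its solution just before it reaches $r$. This set is independent of the state of $r$, and we condition on it.

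- If $h\in T$, the final value is $6+12s-18s^2=8-18(s-\frac13)^2\le8$.
- If $h\notin T$, the expected final value is at most $12s(1-s)+5\le8$.

So the expected value of the strategy on $f_0$ is at most $8$.

Now let $\gamma=\delta^2/16$, and suppose the strategy makes at most $q\le e^{\gamma n}\le e^{\delta^2m/4}$ queries. Fix its coins and the state of $r$. Its queries and its output on $f_0$ are then at most $q+1$ sets that do not depend on $(C,D)$. For each of them, $m(u-v)$ is a sum of at most $m$ independent uniform signs. By Hoeffding's inequality,
$$\mathbb P\big[|u-v|>\delta\big]\le2e^{-\delta^2m/2}.$$
If $|u-v|\le\delta$ for all these sets, the runs on $f$ and $f_0$ coincide and have the same value. Averaging over $(C,D)$, the coins and the state of $r$, we get
$$\mathbb E[f(S)]\le8+2(q+1)e^{-\delta^2m/2}\,(18+5/\delta)=8+o(1)$$
as $m\to\infty$. Some fixed $(C,D)$ satisfies the same bound. Together with (4), for $\delta$ small enough, this proves part (a). $\square$

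#### Correlated elements

Let $E=\{1,\dots,n\}$ in its natural order, let $M>1$, and define
$$f(T)=\sum_{j=2}^nM^j\,[j\in T]\left(1-\frac{|T\cap\{1,\dots,j-1\}|}{j-1}\right).$$
This is the cut function of the digraph that has an arc of weight $M^j/(j-1)$ from $j$ to every $i<j$.

For $j=2,\dots,n$, the active set equals $A_j=\{1,\dots,j\}$ with probability $\kappa/(jM^j)$, where $\kappa$ is the normalizing constant. Put $H=\sum_{j=2}^n1/j$.

**The optimal strategy.** Probing $n,n-1,\dots$ until the first success gives $f(\{j\})=M^j$ on $A_j$. Hence $\mathbb E[f(OPT)]\ge\kappa H$.

**Strategies that follow the order.** It is enough to bound a strategy with its coins fixed. Let $x_i\in\{0,1\}$ indicate whether it probes $i$ when all elements are active, and let $y_j=(x_1+\dots+x_j)/j$. On $A_j$ it makes the same decisions about $1,\dots,j$. Its value there is at most
$$M^jx_j(1-y_{j-1})+\sum_{i=2}^{j-1}M^i\le M^j\Big(x_j(1-y_{j-1})+\frac1{M-1}\Big).$$
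Therefore
$$\mathbb E[f(S)]\le\kappa\sum_{j=2}^n\frac{x_j(1-y_{j-1})}j+\frac{\kappa H}{M-1}.\tag{5}$$

Let $d_j=y_j-y_{j-1}=(x_j-y_{j-1})/j$, so that $|d_j|\le1/j$. With $\varphi(y)=y-y^2/2$ we have $d_j(1-y_{j-1})=\varphi(y_j)-\varphi(y_{j-1})+d_j^2/2$. It follows that
$$\frac{x_j(1-y_{j-1})}j=\frac{y_{j-1}(1-y_{j-1})}j+d_j(1-y_{j-1})\le\frac1{4j}+\varphi(y_j)-\varphi(y_{j-1})+\frac1{2j^2}.$$
On $[0,1]$ the function $\varphi$ takes values in $[0,1/2]$, and $\sum_{j\ge2}1/(2j^2)<1/2$. So the sum in (5) is at most $H/4+1$, and
$$\frac{\mathbb E[f(S)]}{\mathbb E[f(OPT)]}\le\frac14+\frac1H+\frac1{M-1}.$$
Taking $n$ and $M$ large proves part (b). $\square$

## A Omitted proofs

**Lemma 5.** *Let $X\subseteq Z\subseteq Y$ and $e\in Y\setminus X$, and let $a,b,\theta$ be as in Algorithm 1. Then $\theta(a+2f(Z+e))+(1-\theta)(b+2f(Z-e))\ge2f(Z)$.*

*Proof.* Let $\mu=f(Z+e)-f(Z-e)$. Since $X\subseteq Z-e\subseteq Y-e$, submodularity gives $-b\le\mu\le a$. Note that $Z$ is one of the sets $Z+e$ and $Z-e$.

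If $b\le0$, then $\theta=1$ and $a\ge\mu\ge0$. So $f(Z+e)\ge f(Z)$, and the inequality holds.

If $b>0$ and $a\le0$, then $\theta=0$ and $\mu\le0$. So $f(Z-e)\ge f(Z)$, and the inequality holds again.

In the remaining case $a,b>0$ and $\theta=a/(a+b)$. The loss
$$f(Z)-\theta f(Z+e)-(1-\theta)f(Z-e)$$
equals $(1-\theta)\mu\le(1-\theta)a$ when $e\in Z$, and $-\theta\mu\le\theta b$ when $e\notin Z$. Both bounds equal $ab/(a+b)$. Finally,
$$\theta a+(1-\theta)b=\frac{a^2+b^2}{a+b}\ge\frac{2ab}{a+b},$$
which is at least twice the loss. $\square$

**Lemma 8.** *The functions $f$ and $f_0$ are submodular and take values in $[0,\,18+5/\delta]$.*

*Proof.* As a function of $(u,v)\in[0,1]^2$, $\psi$ is continuously differentiable. Computing separately for $u-v<-\delta$, $|u-v|\le\delta$ and $u-v>\delta$ gives
$$\frac{\partial\psi}{\partial u}=\operatorname{median}\Big\{v-\frac\delta2,\ \frac{u+v}2,\ v+\frac\delta2\Big\}.$$
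This is non-decreasing in both variables and vanishes at the origin, so it is non-negative. By symmetry the same holds for $\partial\psi/\partial v$. Hence the marginal values of the set function $\psi$ are non-negative and non-decreasing in $T$. Also $0\le\psi\le s^2\le s\le1$, which gives the bounds on $f$.

We check that each of the three terms of $f$ is submodular.

- The first is a positive multiple of $s-\psi$, a linear function minus a supermodular one.
- In $[h\in T](1-\psi)$, the marginal value of $h$ is $1-\psi$, which is non-increasing in $T$. The marginal value of any other element is minus the product of $[h\in T]$ and its marginal value for $\psi$. Both factors are non-negative and non-decreasing in $T$, so this is non-increasing too.
- The third is the cut function of a single arc from $r$ to $h$.

The function $s^2$ has all the properties of $\psi$ used above, so the argument also covers $f_0$. $\square$
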